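# Polylog-Competitive Deterministic Routing from Destinations Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Haeupler, Patel, Roeyskoe, Stein and Zuzic showed that every undirected network has deterministic routing tables with polylog-competitive completion time. Their tables read each packet's source and unique identifier, buffer blocked packets, and send them back to try again. We ask whether any of this is needed. For permutations, none of it is:

> *Every undirected network has deterministic forwarding rules that see only the time and the destination and arrival edge of each packet, never let a launched packet wait, and deliver every permutation within a polylog factor of that permutation's optimal time.*

If nodes have numbered buffer slots, destinations suffice for all demands of polynomial size. Both results come from fixed comparator networks whose running time adapts to the demand. We also show that, in the original model with sources and identifiers, polylogarithmic buffers per edge suffice for packets away from their sources.

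The results are existential. They assume a known topology and a common clock.

## 1 Introduction

In everyday usage, a routing table is indexed by destinations. The deterministic tables of [HPRSZ24] need more. They send a packet along a candidate path chosen by its source, destination and identifier. A packet that meets congestion waits in a buffer, retraces its path, and starts again. These retries defeat an adversary who knows the table, and they rely on the packet recording where it came from. This suggests two questions.

> *Can deterministic routing be polylog-competitive if routers never learn where a packet started? Can it be if, in addition, they cannot hold a packet for even one step?*

Routing in which packets must keep moving is called **hot-potato routing**. Our main result answers both questions for permutations. Write $\mathrm{OPT}(d)$ for the least congestion plus dilation of a set of paths satisfying the demand $d$. Up to constants, this is the best offline completion time with unlimited buffers.

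**Theorem 1.1.** *Every connected undirected graph with $n$ nodes and $\mathrm{poly}(n)$ edges has a deterministic hot-potato destination table that delivers every permutation demand $d$ in $O(\log^{30} n)\cdot\mathrm{OPT}(d)$ steps.*

Here each packet is launched in one of the first two steps and crosses an edge in every later step until it is delivered. Nodes have no memory, and packets are never modified. A node sees only the time and the destination arriving on each edge.

With buffers, the restriction to permutations can be dropped.

**Theorem 1.2.** *For every such graph and every constant $c$, there is a deterministic destination table with numbered buffer slots that delivers every demand $d$ of at most $n^c$ packets in $O(\log^{20} n)\cdot\mathrm{OPT}(d)$ steps.*

**Comparing the models.** A node in [HPRSZ24] sees full headers, but only as an unordered set. Our nodes see only destinations, but know which edge or slot each packet occupies. Neither model contains the other. Our last result stays within the original model and removes almost all of its buffering.

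**Theorem 1.3.** *The deterministic stateless tables of [HPRSZ24, Theorem 1.1] can be modified so that they remain polylog-competitive on all demands of polynomial size, while each node $v$ always holds at most $\deg(v)\cdot\mathrm{poly}(\log n)$ packets whose source is not $v$.*

**Computational aspects.** We prove existence and do not optimize exponents. Theorems 1.1 and 1.2 use a fixed-point theorem, and we claim no efficient construction.

**Consequences for routing by sorting.** Sorting networks are the classical tool for deterministic routing. Their running time is normally tied to the hardest permutation of the network, which can be polynomially slower than the permutation at hand. Our proofs show that sorting can compete with each individual demand on every graph. To our knowledge, no deterministic local hot-potato algorithm with a polylogarithmic competitive ratio was known for permutations on general graphs, even with access to sources.

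## 2 Preliminaries

**Networks and demands.** The graph $G=(V,E)$ is connected and undirected, with $n$ nodes and $m$ edges. Parallel edges are allowed and loops are discarded. In each step $0,1,2,\dots$, an edge carries at most one packet in each direction. A packet disappears when it reaches its destination.

A demand is a multiset of source-destination pairs. It is a **permutation demand** if its sources are distinct and its destinations are distinct. The **congestion** of a set of paths is the largest number of them on one edge, and its **dilation** is the largest number of edges on one of them. A demand is **$L$-feasible** if it has simple paths with congestion and dilation at most $L$. Every schedule for $d$ takes at least $\mathrm{OPT}(d)/3$ steps.

Let $N=\mathrm{poly}(n)$ bound $n$, $m$ and the number of packets, so that $\mathrm{OPT}(d)\le 2N$. We assume that $N$ exceeds a large absolute constant. Logarithms are to base 2.

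**Destination tables.** In a **hot-potato destination table**, each node assigns the packets that have just arrived to distinct incident edges. The assignment depends only on the step number and on the destination, if any, that arrived on each edge. Each node also launches its own packet, at a fixed step in $\{0,1\}$.

In a **destination table with numbered buffer slots**, each node has polynomially many slots, each holding at most one packet. An arriving packet lands in a slot belonging to its edge. The node rearranges and forwards packets according to the step number and the destinations in its slots. It has no other memory.

**Tools.** We use Chernoff bounds and four standard results.

- **Padded partitions** [Bar96, MN07]. There is a constant $c_0\ge1$ with the following property. For every $\delta>0$, a graph with positive edge lengths and at most $2N$ vertices has a random vertex partition in which vertices of a common part are at distance at most $\delta$, and each ball of radius $r$ is split with probability at most $c_0r\log N/\delta$.
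- **Sorting networks** [Bat68]. Any $z\ge2$ keys can be sorted by $O(\log^2z)$ layers of disjoint comparators.
- **Offline scheduling** [LMR94]. Simple paths with congestion and dilation at most $Q$ can be scheduled in $O(Q)$ steps.
- **Kakutani's theorem.** A correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

## 3 Technical Contribution

The main technical statement is Lemma 5.1. Given a guess $L$ for the optimal time, it divides packets into polylogarithmically many classes. For each class it provides one comparator network of polylogarithmic depth that delivers every $L$-feasible set of packets in that class. Each layer can be wired through the graph with congestion and dilation $L\cdot\mathrm{poly}(\log n)$.

### 3.1 Proof Overview: A Known Scale

**Strategy: equilibrium prices.** We put prices on edges and cluster the graph by a mixture of price and hop length. A packet that must leave its cluster pays for doing so on its optimal path. A fixed-point argument gives prices under which the traffic needed inside all clusters can be routed at once.

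**Idea: gates.** In each cluster, take a largest set of storage cells from which such expensive paths can start with congestion at most $L$. These are the cluster's *gates*. By maximality, they have room for all packets that must leave. By the choice of prices, they can be sorted quickly. Packets therefore climb and descend the cluster hierarchy by sorting alone. The gates are chosen among cells that already exist, which matters when there are no buffers.

### 3.2 Proof Overview: The Tables

**Idea: outgrow the damage.** A guess that is too small leaves packets in the wrong places, and we cannot send them back. In an undirected graph, however, $T$ steps of arbitrary movement increase the optimum by only $O(T)$. We multiply the guess by more than our own overhead each time, so it overtakes this increase. The cost is that the overhead is squared.

**Idea: edges as memory.** A packet bouncing on an edge behaves like a stored packet. Connected groups of $O(\log n)$ edges provide enough such memory to run the comparator networks, including room for whatever earlier guesses left behind.

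## 4 Related Work

**Hot-potato routing.** Feige and Raghavan [FR92] analyzed tori and hypercubes. Newman and Schuster [NS95] obtained deterministic hot-potato algorithms on particular topologies from sorting, and [BMMW04] treats trees. For general graphs, Busch, Magdon-Ismail and Mavronicolas [BMM07] come within a polylog factor of optimal. Their emulation of buffers is deterministic, but their distributed algorithm is randomized and starts from given paths. Storing packets in connected groups of edges, as in Section 6.3, is their idea.

**Deterministic routing and sorting.** Meyer auf der Heide and Scheideler [MS96] route permutations on any network deterministically with constant buffers. Their bound is in terms of the network's hardest permutation. The sorting networks on graphs of [BRS16] also have worst-case guarantees. Sorting underlies deterministic routing on fat-trees [BB95] and is closely tied to it on expanders [CHS24]. We use it in a similar way.

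**Hierarchies.** Routing up and down a cluster hierarchy follows Räcke [Räc02]. The mixed lengths and the exclusion of badly padded vertices come from hop-constrained tree embeddings [HHZ21]. These give randomized, source-dependent oblivious routings [GHZ21], recently improved by Filtser and Zuzic [FZ26].

Lemma 5.2 produces an object of the same kind as length-constrained expander hierarchies and flow emulators [HRG22, HHLRS24]. We do not claim that the existence of such objects is new. We prove the form we need directly, by the classical argument for market equilibrium [Deb56].

## 5 Comparator Networks for a Known Scale

### 5.1 Switching Model

**The double cover.** The graph $\hat G$ has vertex set $V\times\{0,1\}$. We call its vertices **hubs**, and the second coordinate of a hub its **side**. Each edge $uv$ gives two edges $(u,0)(v,1)$ and $(v,0)(u,1)$, called **wires**. A path in $G$ lifts uniquely to $\hat G$ once its first hub is chosen. Section 6.3 explains why $\hat G$ is needed.

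**Comparator networks.** A **cell** is located at a hub and holds one packet or nothing. A **comparator** acts on an ordered pair of cells. It gives a packet a key in $\{0,1,2\}$ by a fixed function of its destination, and gives an empty cell key 1. It swaps the two contents if the first key is larger.

A **layer** is a set of comparators on disjoint pairs, and a **network** is a sequence of layers. A layer has **cost** at most $Q$ if the hubs of its pairs can be joined by paths in $\hat G$ with congestion and dilation at most $Q$.

### 5.2 Formal Result

**Lemma 5.1.** *Fix an integer $1\le L\le N^2$. There is a set of $O(\log^2N)$ **tickets**, each with a side $b\in\{0,1\}$, and an assignment of a ticket $\theta(x,t)$ to each hub $x$ and node $t$, with the following property.*

*Let $\theta$ be a ticket with side $b$. Let $X$ and $Y$ be disjoint sets of cells, each with at most $L\deg(x)$ cells at every hub $x$. Then there is a network on $X\cup Y$ with $O(\log^4N)$ layers, each of cost $O(L\log^4N)$, that works as follows. Suppose that $Y$ holds no packets and that the packets in $X$ satisfy:*

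1. *every packet at a hub $x$ with destination $t$ has $\theta(x,t)=\theta$;*
2. *the demand from the nodes of their hubs to their destinations is $L$-feasible;*
3. *for each $t$, the packets with destination $t$ are no more numerous than the $Y$-cells at $(t,b)$.*

*Then every packet with destination $t$ ends in a $Y$-cell at $(t,b)$. If some packets disappear along the way, this still holds for the others.*

Throughout this section, fix $L$ and put
$$J=\lceil\log 2m\rceil,\qquad \Delta=12c_0J\log N,\qquad \Delta'=4c_0\Delta\log N.$$

### 5.3 Equilibrium Prices

A probability vector $p$ on $E$ defines **prices** $w_e=(p_e+1/m)/2$. They sum to 1, and each is at least $2^{-J}$. A wire has the price of its edge, and the price of a path is the sum of the prices along it. For $0\le j<J$, define the length of a wire $f$ and the mass of a hub $x$ by
$$\rho_j(f)=\frac1L+2^jw_f,\qquad \mu_j(x)=L2^j\sum_{f\ni x}w_f .$$
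We also write $\rho_j$ for the resulting distance. Note that $\sum_x\mu_j(x)=4L2^j$.

**Lemma 5.2.** *There are prices and, for each $0\le j<J$, a random family $(Q^j_x)_x$ of simple paths in $\hat G$, with $Q^j_x$ starting at $x$, such that:*

1. *every $Q^j_x$ has $\rho_j$-length at most $\Delta'$;*
2. *if $\rho_j(x,y)<2\Delta$, then $Q^j_x$ and $Q^j_y$ end at the same hub with probability at least $1/2$;*
3. *every edge $e$ satisfies*
$$\mathrm{load}(e):=\sum_{j,x}\mu_j(x)\,\mathbb E\big[\text{number of wires of }Q^j_x\text{ over }e\big]\le 8JL\Delta'.$$

*Proof.* Let $\pi$ specify, for each $j$, a distribution on the finite set of path families. The pairs $(p,\pi)$ form a product of simplices. Map $(p,\pi)$ to the set of all $(p',\pi')$ such that

- $p'$ is supported on edges of maximum load, with loads computed from $(p,\pi)$, and
- $\pi'$ satisfies properties 1 and 2 for the prices given by $p$.

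This set is convex. To see that it is nonempty, take a padded partition for $\rho_j$ with $\delta=\Delta'$, and send each hub along a shortest path to a fixed member of its part. A ball of radius $2\Delta$ is split with probability at most $1/2$.

The graph of the correspondence is closed. Loads are continuous in $(p,\pi)$, so the first condition passes to limits. A path with positive probability in the limit eventually has positive probability, so property 1 passes to limits. A strict inequality $\rho_j(x,y)<2\Delta$ that holds in the limit eventually holds, so property 2 passes to limits as well.

Take a fixed point. By property 1, $Q^j_x$ has price at most $2^{-j}\Delta'$. Since $p\le2w$,
$$\max_e\mathrm{load}(e)=\sum_ep_e\,\mathrm{load}(e)\le2\sum_ew_e\,\mathrm{load}(e)\le2\sum_j4L2^j\cdot2^{-j}\Delta'=8JL\Delta'. \qquad\square$$

Fix these prices and random families.

### 5.4 Hierarchies, Tickets and Gates

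**Hierarchies.** For $0\le j<J$, draw a padded partition $P_j$ for $\rho_j$ with $\delta=\Delta$. The **level-$j$ clusters** are the parts of the common refinement of $P_0,\dots,P_j$. The level-$J$ clusters are the single hubs. The children of a cluster are the clusters of the next level inside it. Equal sets at different levels count as different clusters.

A hub $x$ is **safe** if, for every $j<J$, its closed $\rho_j$-ball of radius 2 is not split by $P_j$. These balls shrink as $j$ grows. Hence, for safe $x$, the $j$th ball lies inside the level-$j$ cluster of $x$.

A hub is unsafe with probability at most $J\cdot2c_0\log N/\Delta=1/6$. So any three hubs are all safe with probability at least $1/2$. By a union bound over at most $2N^2$ pairs, we can fix $\lceil3\log N\rceil$ hierarchies such that, for every hub $x$ and node $t$, the hubs $x,(t,0),(t,1)$ are all safe in one of them.

**Tickets.** Define $\theta(x,t)=(i,k,b)$ as follows.

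- Let $i$ be the first hierarchy in which $x,(t,0),(t,1)$ are safe.
- Let $k\le J-1$ be the largest level at which the cluster of $x$ in this hierarchy contains a hub of $t$.
- Let $b$ be the side of such a hub.

Suppose that the node of $x$ has a simple path to $t$ with at most $L$ edges. Its lift from $x$ has $\rho_0$-length at most 2, so $k$ exists. Pairs for which $k$ does not exist get an arbitrary ticket. They never occur under condition 2 of Lemma 5.1.

Now fix a ticket $(i,k,b)$ and cell sets $X,Y$, and work in hierarchy $i$. The **target** of a packet with destination $t$ is the hub $(t,b)$.

**Tails.** For $1\le j\le J$, a **$j$-tail** is a simple path in $\hat G$ with at most $L$ wires and price at least $2^{-j}$, all of whose proper prefixes have price less than $2^{-j}$. We will use the following fact.

> $(*)$ If a $j$-tail starts at a safe hub, all its hubs except possibly the last lie in that hub's level-$j$ cluster.

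For $j<J$, this holds because each proper prefix has $\rho_j$-length less than 2. For $j=J$, a tail is a single wire.

**Gates.** Let $S$ be a cluster of level $j\ge1$. Among the $X$-cells at safe hubs of $S$, choose a largest set $X_S$ whose members can be given one $j$-tail each, starting at their hubs, with congestion at most $L$. Define $Y_S$ from $Y$ in the same way. These cells are the **gates** of $S$. They do not depend on the packets.

At level $J$, every cell at a safe hub is a gate, because $L\deg(x)$ tails can be spread over the wires at $x$.

**Lemma 5.3 (There are enough gates).** *Assume conditions 1–3 of Lemma 5.1, and let $S$ have level $j>k$. Then at most $|X_S|$ packets start in $S$, and at most $|Y_S|$ packets have their target in $S$.*

*Proof.* All starting hubs and targets are safe by condition 1. For $j=J$, the claim follows from the preceding remark and condition 3.

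Let $j<J$, and fix paths in $G$ witnessing condition 2. By the choice of $k$, the lift of a packet's path from its starting hub ends outside that hub's level-$j$ cluster. Its $\rho_j$-length therefore exceeds 2. It has at most $L$ wires, so its price exceeds $2^{-j}$.

Thus this lift begins with a $j$-tail. These tails have congestion at most $L$. The occupied $X$-cells in $S$ are therefore a candidate for $X_S$, which proves the first bound.

Both lifts of a path have the same price. So the lift of the reversed path from the packet's target also begins with a $j$-tail, and these tails also have congestion at most $L$. By condition 3, we can assign the packets distinct $Y$-cells at their targets. The assigned cells in $S$ are a candidate for $Y_S$. $\square$

Let $Z_j$ be the set of all level-$j$ gates, with $Z_0=\emptyset$.

**Lemma 5.4 (Gates are cheap to compare).** *Let $0\le j<J$. A layer on $Z_j\cup Z_{j+1}$ in which each pair lies inside one level-$j$ cluster has cost $O(L\log^4N)$.*

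*Proof.* By $(*)$, a wire is used by the gate tails of at most two clusters of any one level. Each cluster has two families of tails, so the tails of one level have congestion at most $4L$. Every $j$-tail begins with a $(j+1)$-tail. Hence the cells of $Z_j\cup Z_{j+1}$ have $(j+1)$-tails with congestion at most $8L$.

Join each pair by a random walk in $\hat G$, chosen independently of the other pairs in two stages.

First, each of its two cells picks a wire $f$ of its tail with probability proportional to $w_f$. This probability is at most $2^{j+1}w_f$. The cell follows its tail up to the first endpoint of $f$. Over all pairs, the expected number of cells that stop at a hub $x$ is at most
$$8L\cdot2^{j+1}\sum_{f\ni x}w_f=16\mu_j(x).$$

Second, let $x,y$ be the two stopping hubs. By $(*)$, they lie in one level-$j$ cluster, so $\rho_j(x,y)\le\Delta$. Sample $Q^j_x,Q^j_y$ conditioned on having the same endpoint, and use them to complete the walk.

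The conditioning at most doubles the probability of any event. So the expected number of walks through a wire is at most $8L+32\cdot8JL\Delta'$. Each walk has at most $2L+2L\Delta'$ wires. Shorten the walks to simple paths. A Chernoff bound and a union bound over the wires give an outcome with congestion $O(JL\Delta')=O(L\log^4N)$. $\square$

### 5.5 The Network

**Sorting with disappearing packets.** Suppose that a sorting network starts with at most $a$ keys 0 and at most $a'$ keys 2. It ends with all keys 0 in the first $a$ cells and all keys 2 in the last $a'$ cells.

This remains true if packets disappear, which changes their keys to 1. A comparator acts on the indicator of key 0 by $(u,v)\mapsto(u\vee v,u\wedge v)$. This map is monotone, and a disappearance only lowers the indicator. The argument for key 2 is symmetric.

**The subroutine $\mathrm{Distribute}(A;B_1,\dots,B_q)$.** The cell sets $B_1,\dots,B_q$ are disjoint, with union $B$, and may overlap $A$. Each destination has an index in $\{1,\dots,q\}$.

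1. Sort $A\cup B$, listing the cells of $B$ first and giving every packet key 0.
2. If $q>1$, split the indices into two halves. Sort $B$, listing the cells of the first half first. Packets with an index in the first half get key 0, and the others get key 2.
3. Apply step 2 recursively to both halves in parallel.

Suppose that, for every $r$, the set $A\cup B$ holds at most $|B_r|$ packets of index $r$. Then every surviving packet ends in its own set $B_r$. For $\mathrm{poly}(N)$ cells and $q\le2N$, the subroutine has $O(\log^3N)$ layers.

*Proof of Lemma 5.1.* Run the following stages. Each acts in parallel on all clusters $S$ of the stated level. The children of $S$ are $S_1,\dots,S_q$. In the last two kinds of stage, a packet's index is that of the child containing its target, and is 1 if there is no such child.

- **Up**, at levels $j=J-1,\dots,k+1$: run $\mathrm{Distribute}(\bigcup_rX_{S_r};\,X_S)$.
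- **Across**, at level $k$: run $\mathrm{Distribute}(\bigcup_rX_{S_r};\,Y_{S_1},\dots,Y_{S_q})$.
- **Down**, at levels $j=k+1,\dots,J-1$: run $\mathrm{Distribute}(Y_S;\,Y_{S_1},\dots,Y_{S_q})$.

There are $O(\log^4N)$ layers, and Lemma 5.4 bounds the cost of each.

Initially, each packet is in a level-$J$ gate at its starting hub. By Lemma 5.3 and induction, the Up stage at level $j$ puts it in $X_S$, where $S$ is the level-$j$ cluster of its starting hub.

Its level-$k$ cluster also contains its target. By Lemma 5.3 again, the Across stage and each Down stage put it in the $Y$-gates of the next cluster containing its target. The last such cluster is the target itself. $\square$

## 6 Routing Tables from Comparator Networks

### 6.1 Finding the Scale Without Returning

**Lemma 6.1.** *Let $\gamma\ge2$ be an integer with $128\gamma\le N$, and put $L_i=(16\gamma)^i$. Suppose that, from step 2 on, a table runs phases $i=1,2,\dots$ for all $L_i\le N^2$. Suppose that phase $i$ takes at most $\gamma L_i$ steps, and delivers all packets whenever the demand from their positions at its start is $L_i/2$-feasible. Then every demand $d$ is delivered within $128\gamma^2\,\mathrm{OPT}(d)$ steps.*

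*Proof.* Phase $i$ starts at a time $T\le2\gamma L_{i-1}=L_i/8$. So far, each edge has carried at most $2T$ packets, and each packet has crossed at most $T$ edges. Reverse each remaining packet's trajectory and append its path from an optimal solution for $d$. This shows that the remaining demand is $(\mathrm{OPT}(d)+L_i/4)$-feasible.

Hence the first phase with $L_i\ge4\,\mathrm{OPT}(d)$ delivers everything. It has $L_i\le64\gamma\,\mathrm{OPT}(d)\le N^2$, and it ends by step $2\gamma L_i$. $\square$

### 6.2 Arbitrary Demands with Buffers

*Proof of Theorem 1.2.* Consider the phase with scale $L$. Let $X$ have $L\deg(v)$ cells at each hub $(v,0)$. Let $Y$ have $L\deg(v)$ cells at each of $(v,0)$ and $(v,1)$. Each cell is a slot of its node. Each node also has $N$ waiting slots.

Process the tickets $\theta$ one at a time.

1. Each node $v$ moves waiting packets whose destination $t$ has $\theta((v,0),t)=\theta$ into its $X$-cells, as many as fit.
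2. Run the network of Lemma 5.1.
3. Each node moves any packets left in its cells to its waiting slots.

To run a layer of cost $Q$, project its paths to $G$, shorten them to simple paths, and fix an offline schedule of length $O(Q)$. Give each path its own slot at each of its nodes. For each comparator, carry the content of the first cell along the schedule and compare it with the second. Then carry the first output back along the reversed schedule. The schedule is fixed in advance, so these actions depend only on the time and the destinations.

Suppose that the remaining demand is $L$-feasible. Then at most $L\deg(v)$ packets start at $v$, and at most that many end there. So all packets with the current ticket fit, and conditions 1–3 hold. These packets are delivered, while packets with other tickets do not move.

The phase takes $O(\log^2N\cdot\log^4N\cdot L\log^4N)$ steps. Apply Lemma 6.1 with $\gamma=O(\log^{10}N)$. $\square$

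### 6.3 Permutations Without Buffers

Here we take $N=m+1$. Graphs with $m$ below a fixed constant can be handled directly. At each node, send the packet with the smallest destination along a shortest path, and deflect the others. This finishes within $n^2=O(1)$ steps. So assume that $m$ is large, and put
$$l=\lceil5\log N\rceil,\qquad R=\lceil40\log N\rceil\le m.$$

**Wires as memory.** Say that a packet is *on the wire* $(u,0)(v,1)$ if it crosses the underlying edge from $u$ to $v$ in even steps and from $v$ to $u$ in odd steps. The two wires over an edge always use opposite directions, so each wire can hold one packet.

At the start of step $\tau$, node $v$ holds exactly the contents of the wires at the hub $(v,\tau\bmod2)$. It may permute these contents according to the time and their destinations. Any rule of this form is a hot-potato destination table, so we describe our table by such permutations.

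**Stations.** Partition $E$ into connected pieces with at least $R$ and fewer than $3R$ edges (Appendix A). A piece with $s$ edges lifts either to two disjoint copies of itself or to one connected graph with $2s$ wires. Call these lifted components **stations**. They partition the wires. Each has at most $6R$ wires and at most $6R$ hubs.

**Launching.** Assign each node to a piece containing it. If the piece lifts to two copies, divide its assigned nodes evenly between them, and choose each node's hub in its copy. Otherwise choose the hub $(v,0)$ for each assigned node $v$.

In either case, each station has a hub that it has not chosen. Root a spanning tree of the station there. The **home** of a node is the wire from its chosen hub to that hub's parent. Homes are distinct, and each node launches its packet onto its home in step 0 or 1.

A piece with $s$ edges has at most $s+1$ nodes. So each station has at least $R/2-1$ wires that are not homes. Among them, reserve $2l$ **transit wires**, and two **cell wires** for each of the at most $2\log N$ phases. All of these are initially empty.

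An **operation** is a swap of the contents of two wires, possibly conditional on those contents. The two wires must lie in one station, or in two stations that share a hub.

**Lemma 6.2.** *A fixed set of operations on disjoint pairs of wires, involving each station at most $q$ times, can be performed in $O(qR)$ steps. All other contents end on their original wires.*

*Proof.* Greedily divide the operations into $2q$ rounds, each involving a station at most once. Two wires with a common hub can exchange contents within two steps. Stations are connected, so $O(R)$ such unconditional swaps inside the stations involved bring the two contents to a common hub. Perform the operation there, and undo the unconditional swaps in reverse order. Different operations in a round use disjoint wires. $\square$

**Lemma 6.3.** *Suppose that each cell is stored on a cell wire of a station containing its hub, with at most two cells per station. Then a layer of cost at most $Q=O(N^2\log^4N)$, where $Q\ge1$ is an integer, can be run in $O(Q\log^3N)$ steps. The transit wires are empty before and after, and all other contents end on their original wires.*

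*Proof.* Give each comparator an itinerary of stations. It lists the station storing the first cell, the stations of the wires on the comparator's path, and the station storing the second cell. It then repeats this list in reverse. Consecutive stations are equal or share a hub.

Put $F=16RQ$. Each itinerary has length at most $F$. Over all itineraries, each station occurs at most $2(6RQ+2)\le F$ times.

Delay the itineraries by independent uniform amounts in $\{1,\dots,F\}$, and let each advance one position per *frame*. For a given station and frame, the number of itineraries present is a sum of independent indicators with mean at most 1. It reaches $l$ with probability at most $1/l!<N^{-4}$. There are at most $N^4$ station-frame pairs, so we can fix delays for which no station ever hosts more than $l$ itineraries.

Each station uses $l$ transit wires in even frames and the other $l$ in odd frames, one for each itinerary present. An itinerary picks up the content of its first cell, compares it with the second cell at the turning point, and returns the first output to the first cell.

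Advancing one frame is a set of disjoint operations involving each station at most $2l$ times. Pick-ups, comparisons and drop-offs add $O(1)$ such sets per frame. By Lemma 6.2, the at most $2F$ frames take $O(FlR)=O(Q\log^3N)$ steps. $\square$

*Proof of Theorem 1.1.* In each station, number the wires and fix one hub as its **anchor**. Assign every hub to one station containing it, and number the hubs assigned to each station. All these numbers are at most $6R$.

The phase with scale $L$ performs one run for every wire number $a$, hub number $a'$ and ticket $\theta$. Let $b$ be the side of $\theta$. In this run, each station has an $X$-cell located at its anchor. It also has a $Y$-cell located at its $a'$th hub, if that hub exists. These cells are stored on the station's two cell wires for this phase.

Stations with a common anchor have distinct wires at that hub, and each hub has at most one $Y$-cell. So $X$ and $Y$ satisfy the size bounds of Lemma 5.1. The run has three parts.

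1. **Load.** Each station examines its wire $a$, provided that it is a home or a cell wire of an earlier phase. A packet there with destination $t$ moves to the $X$-cell if that cell is empty, $\theta(\text{anchor},t)=\theta$, and the hub $(t,b)$ has number $a'$.
2. **Sort.** Run the network of Lemma 5.1, using Lemma 6.3.
3. **Deliver.** Bring the content of each $Y$-cell to a wire of its station at the cell's hub. Leave it there for two steps, and undo the swaps.

These actions are legal whatever the packets are. After the phase, every undelivered packet is on a home or on a cell wire of this or an earlier phase. In particular, the cell wires of each phase are empty when that phase begins.

There are $O(\log^4N)$ runs. Each has $O(\log^4N)$ layers, and each layer takes $O(L\log^7N)$ steps. So the phase takes at most $\gamma L$ steps, for some $\gamma=O(\log^{15}N)$ with $\gamma\ge R$.

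Now suppose that the remaining demand is $L/2$-feasible when the phase begins. Join each packet's position to the node of its station's anchor, inside its piece. This adds at most $6R$ to congestion and dilation. Since $L\ge16\gamma$, the demand from the anchors is $L$-feasible.

Consider a run that starts with empty cells. The loaded packets satisfy conditions 1 and 2 of Lemma 5.1. They satisfy condition 3 because their destinations are distinct and each of their targets has a $Y$-cell. So all of them are delivered, and the cells are empty again. Every other undelivered packet is on the same wire as before.

By induction, this holds for every run. Each packet is eligible for some run, so the phase delivers all packets. Lemma 6.1, whose proof applies unchanged to permutation demands, gives the ratio $O(\log^{30}N)$. $\square$

## 7 Small Buffers in the Original Model

We first state what we use from [HPRSZ24, Section 6 and Appendix A]. Their table is a fixed sequence of calls to one subroutine. A call has parameters $L\le\mathrm{poly}(n)$, a power of two, and $\ell=\mathrm{poly}(\log n)$.

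At the start of a call, each undelivered packet is at its source. It has a simple path and a delay in $\{0,\dots,L-1\}$, both computable from its header and the time. Its **virtual time** is its delay plus its current position on the path.

There are forward rounds $T=0,\dots,2L-1$, of $\ell$ steps each. In round $T$, each directed edge considers the packets of virtual time $T$ that need it next. It forwards all of them if there are at most $\ell$, and none otherwise. The call then returns all undelivered packets to their sources.

Blocked packets can accumulate during all $2L$ rounds. We roll them back early, on a binary-counter schedule similar to checkpointing in reversible computation [Ben89].

*Proof of Theorem 1.3.* In **backward round $U$**, every packet of virtual time $U$ that is away from its source moves back one edge. All packets moving back over a given edge crossed it in forward round $U-1$. So there are at most $\ell$ of them, and the round takes $\ell$ steps. This rule is local and stateless.

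After forward round $T$, let $2^k$ be the largest power of two dividing $T+1$. Run backward rounds $T,T-1,\dots,T+2-2^k$, of which there are none if $k=0$. At the end of the call, run backward rounds $2L,\dots,1$, which return all remaining packets.

The inserted rounds move only packets of virtual time at most $T$. These packets take no part in later forward rounds, so the call delivers the same packets as before. There are $O(L\log L)$ backward rounds, so the running time grows by a factor $O(\log n)$.

Let $B(T)$ be the set consisting of $T$ and all numbers obtained by zeroing a suffix of its binary expansion. We claim that, just before forward round $T$, every packet away from its source has virtual time in $B(T)$. This is vacuous for $T=0$. The forward round adds only the value $T+1$. The backward rounds then reduce every value in $(T+1-2^k,T]$ to $T+1-2^k$, unless the packet reaches its source first. All remaining values lie in $B(T+1)$, which proves the claim.

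At any moment in between, at most three further values are present. So packets away from their sources always have $O(\log n)$ distinct virtual times.

Such packets at a node $v$ with a common virtual time first entered $v$ in a common forward round. There are therefore at most $\ell\deg(v)$ of them. In total, $v$ holds $O(\ell\deg(v)\log n)$ packets from other sources. $\square$

## A Deferred Proof

The following decomposition is standard; a version of it is used in [BMM07].

**Lemma A.1.** *The edges of a connected graph with at least $R$ edges can be partitioned into connected pieces with at least $R$ and fewer than $3R$ edges.*

*Proof.* Take a rooted spanning tree, and attach every other edge as a new leaf edge at one of its endpoints. While at least $R$ edges remain, choose a lowest vertex with at least $R$ edges below it. Each branch at this vertex has at most $R$ edges. Remove whole branches until their total first reaches $R$. They form a connected piece with fewer than $2R$ edges.

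At the end, fewer than $R$ edges remain. They form a tree containing the vertex at which the last piece was removed. Add them to that piece. $\square$
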